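# The exact handicap threshold of a Mehrotra-type algorithm with logarithmic updating for $P_*(\kappa)$ linear complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhou, Zhang and Huang proposed a feasible Mehrotra-type algorithm for $P_*(\kappa)$ linear complementarity problems. It weights the second order term by the squared predictor step size and uses a parameter $\sigma>4\kappa+4$. For every $\sigma\ge4$ we determine exactly which $\kappa$ it can handle. There is an explicit threshold $\kappa^*(\sigma)\sim\frac{27}{4}(\sigma/\log\sigma)^3$. If $\kappa\le\kappa^*(\sigma)$, the algorithm is polynomial from every point of its neighborhood. Otherwise it breaks down on some problem of large dimension, even from the central path. Halving the second order term removes the threshold. Changing only the neighborhood and the step sizes in $(0,1]$ can raise it to $(\frac{27}{4}+o(1))\sigma^3$ but no further, because the search direction can then have an attracting fixed point that is not a solution.

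**Keywords:** interior-point algorithm, linear complementarity problems, Mehrotra-type algorithm, handicap, sharp threshold.

## 1. Introduction

Mehrotra's algorithm [1] adds a second order term, computed from the predictor direction, to the Newton system. This term can do harm. For linear optimization, Salahi, Peng and Terlaky [2] exhibited very short steps, which they avoided by a safeguard, and Cartis [3] showed that a related corrector method can fail to converge. Salahi [4] replaced the safeguard by a barrier parameter that solves a logarithmic equation.

Interior-point methods for $P_*(\kappa)$ linear complementarity problems (LCPs) go back to Kojima et al. [5]. The least valid $\kappa$ is called the handicap. Methods that do not require its value include [6] and the Mehrotra-type methods of [7]. Ma, Végh and Vladu [8] recently showed that $O(\min\{(1+\kappa)\sqrt n,\ n^{9/8}\sqrt{1+\kappa}\})$ Newton steps suffice to halve the duality gap.

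A safeguarded Mehrotra-type algorithm for $P_*(\kappa)$ LCPs was given in [9]. Zhou, Zhang and Huang [10] dropped the safeguard by combining Salahi's update with the weight $\alpha_a^2$ on the second order term, where $\alpha_a$ is the predictor step size. They assume $\sigma>4\kappa+4$. Their analysis also replaces $\alpha_a^2$ by the default value $1/(\sigma(1+4\kappa)n)$, so it does not cover the algorithm with the computed step size.

We ask how large a handicap this algorithm really tolerates for a given $\sigma$, and what role the square in $\alpha_a^2$ plays. For $\sigma\ge4$ we obtain the following answers.

- For every continuous weight $\omega(\alpha_a)\in[0,1]$, one explicit inequality decides whether the algorithm can break down on a $P_*(\kappa)$ LCP (Theorems 3.1 and 3.3).
- For the weight $\alpha_a^2$, the exact range of polynomial convergence is $\kappa\le\kappa^*(\sigma)$. For example, $\kappa^*(8)\approx91.6$, whereas [10] requires $\kappa<1$. The weight $\alpha_a^2/2$ works for all $\kappa$ (Corollaries 3.1 and 3.2).
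- The logarithm in $\kappa^*$ can be removed by changing the neighborhood and the step sizes, while the cube is inherent in the direction (Theorem 3.4).
- Unless $n$ is very small, the worst-case iteration count grows almost linearly with $\sigma$, so a large $\sigma$ has a cost (Theorem 3.5).

To our knowledge, only sufficient conditions on $\kappa$ were previously known for algorithms of this kind. Our contribution is the exact range of validity. The iteration bounds below do not improve on those of the different methods in [6, 8].

Section 2 states the algorithm, Section 3 contains the analysis, Section 4 evaluates the thresholds, and Section 5 concludes. Products of vectors are componentwise, $e$ is the all-ones vector, $n\ge2$, and

$$K=1+4\kappa,\qquad w=xs,\qquad \mu_g=\frac{x^Ts}{n},\qquad \mu_h=(w_1\cdots w_n)^{1/n},$$
$$\psi(z)=z-\log z,\qquad L=\log\frac{(x^0)^Ts^0}{\epsilon}.$$

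## 2. The algorithm

A matrix $M$ is a $P_*(\kappa)$ matrix, $\kappa\ge0$, if

$$K\sum_{y_i(My)_i>0}y_i(My)_i+\sum_{y_i(My)_i<0}y_i(My)_i\ge0\qquad\text{for all }y.$$

This class is closed under direct sums. A sufficient condition for membership is that, for some fixed weights $G_i\in[1,K]$,

$$\sum_iG_i\,y_i(My)_i\ge0\qquad\text{for all }y.\tag{1}$$

The LCP asks for $x,s\ge0$ with $s=Mx+q$ and $xs=0$. For $0<\gamma<1$ let

$$\mathcal N_\infty^-(\gamma)=\{(x,s)\ge0:\ s=Mx+q,\ xs\ge\gamma\mu_ge\}.$$

A point of this closed set is either positive or a solution. At positive points the Newton systems below have unique solutions [5].

The predictor direction solves

$$M\Delta x^a=\Delta s^a,\qquad s\Delta x^a+x\Delta s^a=-w.\tag{2}$$

Its step size $\alpha_a$ is the largest $\alpha\le1$ with $(x+\alpha\Delta x^a,s+\alpha\Delta s^a)\ge0$. We write $p=\Delta x^a\Delta s^a$. The barrier parameter $\mu_t$ is the smaller root of

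$$\frac{\mu_g}{\mu}+\log\frac{\mu}{\mu_h}=\sigma,\qquad\text{that is,}\qquad\frac1n\sum_i\psi(w_i/\mu)=\sigma.\tag{3}$$

Given a continuous function $\omega:(0,1]\to[0,1]$, the corrector direction solves

$$M\Delta x=\Delta s,\qquad s\Delta x+x\Delta s=r:=\mu_te-w-\omega(\alpha_a)\,p.\tag{4}$$

A step size $\theta\in(0,1]$ is *admissible* if $(x+\theta\Delta x,s+\theta\Delta s)\in\mathcal N_\infty^-(\gamma)$. The algorithm *breaks down* if no step size is admissible.

**Algorithm 1**

**Input:** $\sigma\ge4$, $\gamma=1/\sigma$, a weight $\omega$, a positive point $(x^0,s^0)\in\mathcal N_\infty^-(\gamma)$, and $0<\epsilon<(x^0)^Ts^0$.

Starting from $(x^0,s^0)$, repeat while $x^Ts>\epsilon$:

1. **Predictor step.** Solve (2) and compute $\alpha_a$.
2. **Corrector step.** Solve (3) and (4), and move by the largest admissible step size $\alpha_c$.

The algorithm of [10] is the case $\omega(\alpha)=\alpha^2$.

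## 3. Complexity analysis

Throughout, $\sigma\ge4$. Let $T>1$ solve $\psi(T)=\sigma$. The analysis compares the two numbers

$$c=\frac{\sigma-1}{T}=1-\frac{1+\log T}{T},\qquad H=\sup_{0<\alpha\le1}\omega(\alpha)h(\alpha),$$

where

$$h(\alpha)=\frac{K(2-\alpha)^2}{4\big((2-\alpha)^2+4\kappa\alpha^2\big)}.$$

At $\sigma=4$ we have $5.74<T<5.75$. As $\sigma$ grows, $T$ and $c$ increase and $T/\sigma=(1-(\log T)/T)^{-1}$ decreases. Hence

$$T\le1.44\,\sigma,\qquad c\ge0.52,\qquad \log T=T-\sigma\ge1.74.\tag{5}$$

At a positive iterate we abbreviate $\omega=\omega(\alpha_a)$ and put

$$\tau=\frac{\mu_g}{\mu_t},\qquad D=-\frac{e^Tp}{n\mu_g},\qquad\delta=1-\frac1\tau-\omega D,\qquad R=\frac1{n\mu_g}\sum_i\frac{r_i^2}{w_i}.$$

**Lemma 3.1.** *At a positive point of $\mathcal N_\infty^-(1/\sigma)$ we have $\sigma\le\tau\le T$. If $w_i\le\mu_g/2$ for some $i$, then $(\sigma-1)/\tau\ge c+1/(15\sigma n)$.*

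**Proof.** Let $E=\log(\mu_g/\mu_h)\in[0,\log\sigma]$. By (3), $\tau$ is the root greater than $1$ of

$$\psi(\tau)=\sigma-E.\tag{6}$$

So $\psi(\sigma)\le\psi(\tau)\le\psi(T)$, which gives the first claim. Moreover, $T-\tau=E+\log(T/\tau)\ge E$.

If $w_i\le\mu_g/2$, then $nE=\sum_j(\psi(w_j/\mu_g)-1)\ge\psi(1/2)-1>0.19$. By (5),

$$\frac{\sigma-1}\tau-c=\frac{c(T-\tau)}{\tau}\ge\frac{0.52\cdot0.19}{1.44\,\sigma n}>\frac1{15\sigma n}.\qquad\square$$

The componentwise bounds in the next lemma are from [2]. The bound on $D$ uses them together with the $P_*(\kappa)$ inequality.

**Lemma 3.2.** *Let $b=(1-\alpha_a)/\alpha_a^2$. Then $-bw\le p\le w/4$ and $\frac14+D\le h(\alpha_a)$.*

**Proof.** We have $4w_ip_i\le(s_i\Delta x_i^a+x_i\Delta s_i^a)^2=w_i^2$. Feasibility of the predictor step gives $(1-\alpha_a)w+\alpha_a^2p\ge0$.

Let $n\mu_gP$ and $-n\mu_gN$ be the sums of the positive and of the negative entries of $p$. The indices with $p_i>0$ contribute at least $4Pn\mu_g$ to $x^Ts$, so $N\le b(1-4P)$. Also $N\le KP$. Therefore

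$$D=N-P\le\min\{(K-1)P,\ b-(1+4b)P\}\le\frac{(K-1)b}{K+4b},$$

because the first expression is nondecreasing in $P$, the second is decreasing, and they agree at $P=b/(K+4b)$. Since $1+4b=(2-\alpha_a)^2/\alpha_a^2$, the last bound equals $h(\alpha_a)-\frac14$. □

**Lemma 3.3.** *For $\alpha\in(0,1)$ and $\varepsilon>0$ there is a $P_*(\kappa)$ LCP for which $x=s=e$ is feasible and satisfies $\alpha_a=\alpha$ and $\frac14+D>h(\alpha)-\varepsilon$.*

**Proof.** Let $b=(1-\alpha)/\alpha^2$, and let $f<1$ be a rational number slightly larger than $4b/(K+4b)$. Take a vector $u$ with a fraction $f$ of its entries equal to $-1/2$ and the others equal to $-1/\alpha$. Put $v=-e-u$. The products $u_iv_i$ equal $1/4$ and $-b$, respectively.

Give the two groups the weights $G_i=K$ and $G_i=1$, and use the inner product and norm with these weights. The choice of $f$ gives $\langle u,v\rangle>0$. With $z=u+v$, define a matrix $B$ by

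$$By=y+t(y)(v-u),\qquad t(y)=\langle z,y\rangle/\langle z,u\rangle.$$

Then $Bu=v$ and $\langle z,y+By\rangle=t(y)\|z\|^2$. Consequently

$$\|y+By\|\ge|t(y)|\,\|u+v\|\ge|t(y)|\,\|v-u\|=\|By-y\|.$$

Thus $\langle y,By\rangle\ge0$, and $B$ is a $P_*(\kappa)$ matrix by (1).

For $q=e-Be$, the predictor at $(e,e)$ is $(u,v)$, so $\alpha_a=\alpha$. Finally, $D=b(1-f)-f/4$ tends to $(K-1)b/(K+4b)$ as $f\downarrow4b/(K+4b)$. □

Let $w(\theta)$ and $\mu_g(\theta)$ refer to the point reached with step size $\theta$, and let $g_i(\theta)=w_i(\theta)-\gamma\mu_g(\theta)$. By (4),

$$g_i(\theta)=(1-\theta)g_i(0)+\theta\big[(1-\gamma)\mu_t-\omega p_i-\gamma\omega D\mu_g\big]+\theta^2\Big[\Delta x_i\Delta s_i-\frac\gamma n\Delta x^T\Delta s\Big].\tag{7}$$

Suppose that all $g_i$ are positive on $(0,\bar\theta)$, where $\bar\theta\le1$. Summation gives $\mu_g(\theta)>0$, and hence $w(\theta)>0$, on that interval. No variable changes sign there, so every step in $(0,\bar\theta]$ is admissible.

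**Lemma 3.4.** *Let $\gamma\in(0,1)$, and consider a positive point of $\mathcal N_\infty^-(\gamma)$ at which $\mu_t$ exists.*

(i) *$\mu_g(\theta)\le(1-\theta\delta+\theta^2R/4)\mu_g$, and $\delta\ge1-1/\tau-H$.*

(ii) *For $0\le\theta\le4/9$,*
$$g_i(\theta)\ge\theta\gamma\mu_g\Big[\frac{g_i(0)}{\gamma\mu_g}+\frac{1-\gamma}{\gamma\tau}-H-\frac{\theta KnR}{2\gamma}\Big].$$

(iii) *If $\omega\le\alpha_a^2$, then $0\le w+\omega p\le\frac54w$ and*
$$R\le\frac1{\gamma\tau^2}+\frac54\Big(\delta+\frac1\tau\Big)\le\frac1{\gamma\tau^2}+\frac{25}{16}.$$

**Proof.** Since $\Delta x_i\Delta s_i\le r_i^2/(4w_i)$, the positive products sum to at most $n\mu_gR/4$. The negative ones therefore sum to at least $-Kn\mu_gR/4$. Together with $e^Tr=-n\mu_g\delta$ and $\omega D\le H$, this proves (i).

It also shows that the last bracket in (7) is at least $-Kn\mu_gR/2$. For (ii), insert $p_i\le(g_i(0)+\gamma\mu_g)/4$ and $\omega(\frac14+D)\le H$ into (7), and use $1-\frac54\theta\ge\theta$.

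For (iii), Lemma 3.2 gives $0\le y\le\frac54w$ for $y=w+\omega p$. Hence

$$\frac{r_i^2}{w_i}\le\frac{\mu_t^2+y_i^2}{w_i}\le\frac{\mu_t^2}{\gamma\mu_g}+\frac54y_i.$$

The mean of $y$ is $(\delta+1/\tau)\mu_g$, and it is at most $\frac54\mu_g$. □

**Theorem 3.1.** *Suppose $H\le c$, and put $m=c-H+1/(15\sigma n)$. Then Algorithm 1 never breaks down on a $P_*(\kappa)$ LCP. At every iteration,*

$$\delta\ge\frac{0.9}{\sigma},\qquad\alpha_c\ge\min\Big\{\frac49,\ \frac{2m}{\sigma KnR}\Big\}.$$

**Proof.** By Lemmas 3.1 and 3.4(i) and by (5),

$$\delta\ge1-\frac1\sigma-c=\frac{c\log T}{\sigma}\ge\frac{0.9}\sigma.$$

In particular $r\ne0$, so $R>0$. We claim that, for every $i$,

$$\frac{g_i(0)}{\gamma\mu_g}+\frac{\sigma-1}{\tau}-H\ge m.$$

If $w_i\le\mu_g/2$, this follows from Lemma 3.1. Otherwise the first term is at least $\sigma/2-1\ge1$ and the second is at least $c$. Lemma 3.4(ii) now gives the bound on $\alpha_c$. □

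**Theorem 3.2.** *Suppose $H\le c$ and $\omega(\alpha)\le\alpha^2$ for all $\alpha$. On every $P_*(\kappa)$ LCP, Algorithm 1 stops after at most*

$$\lceil30\,\sigma KnL/m\rceil\le\lceil450\,\sigma^2Kn^2L\rceil$$

*iterations.*

**Proof.** Lemma 3.4(iii), $\tau\ge\sigma$ and $\delta\ge0.9/\sigma$ give

$$R\le\frac9{4\sigma}+\frac54\delta\le\frac{15}4\delta.$$

By Lemma 3.4(i), $\mu_g(\theta)\le(1-\theta\delta/16)\mu_g$ for all $\theta\in[0,1]$. Since $m<1$ and $n\ge2$, Theorem 3.1 yields

$$\alpha_c\delta\ge\min\Big\{\frac{0.4}{\sigma},\ \frac{8m}{15\sigma Kn}\Big\}=\frac{8m}{15\sigma Kn}.$$

Each iteration therefore multiplies the gap by at most $1-m/(30\sigma Kn)$. □

We turn to the converse. An outward direction at a boundary point is not enough, since a longer step may re-enter the neighborhood. We must also show that the algorithm reaches the bad point.

**Theorem 3.3.** *Suppose $H>c$. There is a $P_*(\kappa)$ LCP, of suitably large dimension, on which Algorithm 1 started at $x^0=s^0=e$ with $\epsilon\le n/2$ breaks down in its second iteration.*

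**Proof.** By continuity and Lemma 3.3, there is an LCP with a matrix $B$ of some order $l$ whose values $\alpha_a=\alpha$ and $D=D_0$ at $(e,e)$ satisfy

$$\omega_0\big(\tfrac14+D_0\big)>c,\qquad\omega_0=\omega(\alpha)>0.\tag{8}$$

All limits below are taken as an integer $k$ tends to infinity.

*The problem.* Take $k^4$ independent copies of this LCP. For $j=1,2,3$ let $\lambda_j=1/(j+1)$ and $\chi_j=\lambda_j(1-\lambda_j)$. Add $k^3$ independent scalar pairs of type $j$, each constrained to the line

$$x=1+\lambda_jy,\qquad s=1+(1-\lambda_j)y,\qquad y\in\mathbb R.$$

Let $\bar y_j$ be the mean of $y$ over the pairs of type $j$. Add one last pair with

$$s_*=x_*+\ell^T\bar y,$$

where $\ell\in\mathbb R^3$ satisfies $\ell^Te=0$ and is chosen below. Thus $n=lk^4+3k^3+1$, and $(e,e)$ is feasible.

For a pair of type $j$, the predictor is

$$\Delta y^a=-\frac{1+y+\chi_jy^2}{1+2\chi_jy}=-1+(2\chi_j-1)y+O(y^2).\tag{9}$$

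At the start, $\ell^Te=0$ gives $\Delta x_*^a=\Delta s_*^a=-1/2$. Hence $\alpha_a=\alpha$ and $\mu_t=1/T$. Outside the last pair, the first corrector is therefore independent of $k$ and $\ell$. For type $j$ it is

$$\Delta y=d_j:=1/T-1-\omega_0\chi_j.$$

For the last pair, $\Delta x_*+\Delta s_*=r_*:=1/T-1-\omega_0/4$.

*The choice of $\ell$.* Let $W$ be the sum of all products except the last one after a step of size $1/k$. Then $W/n\to1$. Put

$$w_*=\frac{\gamma W}{n-\gamma}\to\gamma,\qquad\zeta=\sqrt{(2+r_*/k)^2-4w_*}\to2\sqrt{1-\gamma}.$$

Let $a_j$ be the value of (9) at $y=d_j/k$. We require

$$\ell^Te=0,\qquad\ell^Td=k\zeta,\qquad\ell^Ta=-\zeta/2.\tag{10}$$

This is a linear system for $\ell/k$ with coefficient vectors $e$, $d$, $k(a+e)$ and right-hand side $(0,\zeta,-\zeta/2)$. The $j$th entries of these vectors tend to $1$, $d_j$ and $(2\chi_j-1)d_j$. Since $\omega_0>0$, these are polynomials in $\chi_j$ of degrees exactly $0$, $1$ and $2$. The $\chi_j$ are distinct, so the limiting system is nonsingular. Hence (10) has a solution $\ell=O(k)$.

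On the scalar pairs and the last pair together, the quadratic form of the matrix is at least

$$k^3\sum_j\chi_j(\Delta\bar y_j)^2-\tfrac14(\ell^T\Delta\bar y)^2.$$

This is nonnegative for large $k$. The whole matrix is then a direct sum of $P_*(\kappa)$ matrices.

*The first iteration.* After the step $1/k$ we have $x_*+s_*=2+r_*/k$ and $s_*-x_*=\zeta$. So $x_*s_*=w_*=\gamma\mu_g$, and $x_*,s_*$ tend to $1\mp\sqrt{1-\gamma}>0$. All other variables tend to $1$, so this step is admissible.

Since $4\Delta x_*\Delta s_*=r_*^2-k^2\zeta^2\to-\infty$ and the other products are bounded, the quadratic $g_*$ is concave. It satisfies $g_*(0)>0=g_*(1/k)$. Therefore $\alpha_c=1/k$, and the new gap $(1+o(1))n$ exceeds $\epsilon$.

*The second iteration.* By (10), $\Delta s_*^a-\Delta x_*^a=-(s_*-x_*)/2$. The predictor of the last pair is thus $(-x_*/2,-s_*/2)$, and $p_*=w_*/4$. The other predictor components tend uniformly to their initial values. Consequently

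$$\alpha_a\to\alpha,\qquad\mu_g,\mu_h\to1,\qquad\mu_t\to1/T,\qquad D\to D_0.$$

Now $g_*(0)=0$. By (7) and (8), the linear coefficient of $g_*$ tends to

$$\gamma\big[c-\omega_0(\tfrac14+D_0)\big]<0.$$

Outside the last pair, the corrector also tends to its initial value. Hence

$$\frac{\Delta s_*-\Delta x_*}{k}=\frac{\ell^T(d+o(1))}{k}\to2\sqrt{1-\gamma},$$

while $s_*\Delta x_*+x_*\Delta s_*$ stays bounded. Thus $\Delta x_*\Delta s_*\to-\infty$, and the quadratic coefficient of $g_*$ is negative too. For large $k$ we get $g_*(\theta)<0$ for every $\theta>0$. □

We now evaluate the criterion. Define $\rho_*>1$ and $\kappa^*(\sigma)$ by

$$\rho_*+\frac1{\rho_*}=\frac{3T}{1+\log T}-2,\qquad\kappa^*(\sigma)=\frac{\rho_*^3}{4}.\tag{11}$$

**Corollary 3.1.** *Let $\sigma\ge4$ and $\omega(\alpha)=\alpha^2$. Algorithm 1 reaches every accuracy, on all $P_*(\kappa)$ LCPs and from all permitted starting points, if and only if $\kappa\le\kappa^*(\sigma)$. In that case the bound of Theorem 3.2 holds. Moreover, $\kappa^*(\sigma)>\sigma/4$, and $\kappa^*(\sigma)\sim\frac{27}4(\sigma/\log\sigma)^3$ as $\sigma\to\infty$.*

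**Proof.** We have $\alpha^2h(\alpha)=K/(4\phi(\alpha))$, where $\phi(\alpha)=\alpha^{-2}+4\kappa(2-\alpha)^{-2}$ is convex. Put $\rho=\max\{1,(4\kappa)^{1/3}\}$. The minimum of $\phi$ on $(0,1]$ is attained at $2/(1+\rho)$. Substitution gives

$$H=\frac{1+\rho^3}{(1+\rho)^3}=1-\frac{3}{\rho+2+1/\rho}.\tag{12}$$

So $H\le c$ is equivalent to $\rho\le\rho_*$, and Theorems 3.2 and 3.3 apply.

The asymptotic formula follows from $T\sim\sigma$. Finally, $1+\log T\le\frac54\sqrt T$ gives $\rho_*\ge2.4\sqrt T-3\ge\sqrt T$, whence $4\kappa^*>\sigma$. □

In particular, the algorithm of [10] converges with the computed $\alpha_a$ throughout the range proposed there.

**Corollary 3.2.** *Let $\sigma\ge4$. Algorithm 1 is free of breakdown for all $\kappa$ simultaneously if and only if*

$$\omega(\alpha)\le c\Big(\frac{2\alpha}{2-\alpha}\Big)^2\qquad\text{for all }\alpha\in(0,1].$$

*With $\omega(\alpha)=\alpha^2/2$ it stops on every $P_*(\kappa)$ LCP after at most $\lceil1500\,\sigma KnL\rceil$ iterations.*

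**Proof.** The value $h(\alpha)$ is nondecreasing in $\kappa$ and tends to $(2-\alpha)^2/(4\alpha^2)$. Theorems 3.1 and 3.3 give the first claim. For $\omega=\alpha^2/2$ we have $H\le1/2$, so $m\ge0.02$ in Theorem 3.2. □

The same limit shows that the square is the critical power among the weights $\alpha^\nu$. If $0\le\nu<2$, then $H>1$ for large $\kappa$, and no $\sigma$ works. If $\nu>2$, then $H$ is bounded away from $1$ from below, and one $\sigma$ works for all $\kappa$. For the undamped term, $\nu=0$, breakdown is impossible exactly when $\kappa\le c-\frac14$.

Next we keep the direction of [10], but allow other neighborhoods and step sizes. Both bounds in the following theorem are $(\frac{27}4+o(1))\sigma^3$.

**Theorem 3.4.** *Let $\sigma\ge4$, and consider the direction (2)–(4) with $\omega(\alpha)=\alpha^2$.*

(i) *Let $\kappa\le\frac{27}4(\sigma-3)^3$. On every $P_*(\kappa)$ LCP, the step size $\theta=1/(4\sigma^2Kn)$ keeps positive points of $\mathcal N_\infty^-(1/(2\sigma))$ in that set and multiplies the gap by at most $1-1/(8\sigma^4Kn)$.*

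(ii) *Let $\kappa\ge\frac{27}4T^3$. There is a $P_*(\kappa)$ LCP with $n=3$ whose direction vanishes at a positive point in the relative interior of $\mathcal N_\infty^-(1/(2\sigma))$. This point has arbitrarily small neighborhoods that no sequence of step sizes in $(0,1]$ can leave. From nearby points, full steps converge to it.*

**Proof.** (i) Take $\gamma=1/(2\sigma)$. By (6), $\psi(\tau)\ge\sigma-\log(2\sigma)\ge\psi(\sigma-1)$. So $\mu_t$ exists and $\sigma-1\le\tau\le T$. Since $\rho\le3(\sigma-3)$, equation (12) gives $1-H\ge1/(\sigma-2)$. Lemma 3.4 and (5) yield

$$\delta\ge\frac1{\sigma-2}-\frac1{\sigma-1}\ge\frac1{\sigma^2},\qquad R\le\frac89+\frac{25}{16}<3,\qquad\frac{1-\gamma}{\gamma\tau}-H\ge\frac{1.75}{1.44}-1>\frac15.$$

By Lemma 3.4(ii), all steps up to $1/(15\sigma Kn)$ are admissible, including $\theta$. Since $\theta R/4\le\delta/2$, Lemma 3.4(i) gives the stated reduction.

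(ii) Put $\bar\mu=1+\alpha^2/4$, $z_1=1/\bar\mu$ and $z_2=1/\alpha$. Choose $\alpha\in(0,1/5)$ with $\psi(z_1)+2\psi(z_2)=3\sigma$. This is possible because the left side is less than $8$ at $\alpha=1/5$ and is unbounded as $\alpha\to0$. Let $v=\sqrt{\bar\mu/\alpha}$ and $a=2v(2-\alpha)/\alpha$. Consider the problem

$$s_1=x_1,\qquad s_j=x_j+a(x_1-1)\quad(j=2,3),\tag{13}$$

and the point $\bar x=\bar s=(1,v,v)$.

At this point $w/\bar\mu=(z_1,z_2,z_2)$, whose mean exceeds $1$. So $\mu_t=\bar\mu$ by (3), and $2/(3\alpha)<\tau\le T$ by (6). It follows that $w_1/\mu_g=z_1/\tau>1/(2\sigma)$ and

$$a^2/2=2\bar\mu(2-\alpha)^2/\alpha^3\le8/\alpha^3<27T^3<K.$$

The latter inequality gives (1) with the weights $(K,1,1)$.

Put $b_j=a/(x_j+s_j)$. At every positive feasible point, the predictor is

$$\Delta x_1^a=\Delta s_1^a=-\frac{x_1}2,\qquad\Delta x_j^a=-\frac{x_j(1-b_j)}2,\qquad\Delta s_j^a=-\frac{s_j(1+b_j)}2.$$

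Near $\bar x$ we thus have $\alpha_a=2/(1+\max_jb_j)$. At $\bar x$ this gives $\alpha_a=\alpha$, $p_1=1/4$ and $\alpha^2p_j=-(1-\alpha)v^2$. Hence $r=0$ there.

The map $x\mapsto xs$ has a nonsingular Jacobian, so we may use local coordinates $\xi$ defined by

$$w=\big(1+\xi_1,\ v^2(1+\xi_2+\xi_3),\ v^2(1+\xi_2-\xi_3)\big).$$

We have $(x_j+s_j)^2=4w_j+O(\|\xi\|^2)$. Up to errors $O(\|\xi\|^2)$, therefore,

$$p_j=\frac{w_j}4-\frac{a^2}{16},\qquad\alpha_a=\alpha(1+\lambda),\qquad\lambda=\frac{2-\alpha}4(\xi_2-|\xi_3|).$$

Differentiating (3) gives, to the same accuracy,

$$\mu_t=\bar\mu(1+\eta),\qquad\eta=(1+\pi)\xi_2-\pi\xi_1,\qquad\pi=\frac{1-z_1}{z_1+2z_2-3}\in(0,0.002).$$

Thus $w+r=\mu_te-\alpha_a^2p$ has coordinates $F(\xi)+O(\|\xi\|^2)$, where

$$F_1=\bar\mu\eta-\frac{\alpha^2}4(\xi_1+2\lambda),\qquad F_2=\alpha\eta+2(1-\alpha)\lambda-\frac{\alpha^2}4\xi_2,\qquad F_3=-\frac{\alpha^2}4\xi_3.$$

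The coefficient of $\xi_2$ in $F_2$ is $1-\alpha/2+\alpha^2/4+\alpha\pi$. Using $\alpha<1/5$, we obtain

$$\begin{aligned}|F_1|&\le0.02|\xi_1|+1.02|\xi_2|+|\xi_3|,\\ |F_2|&\le0.002\,\alpha|\xi_1|+(1-0.44\,\alpha)|\xi_2|+|\xi_3|,\\ |F_3|&\le0.01|\xi_3|.\end{aligned}$$

In the norm $\|\xi\|=\max\{|\xi_1|/2,\ |\xi_2|,\ 10|\xi_3|/\alpha\}$, these bounds give $\|F(\xi)\|\le(1-\alpha/3)\|\xi\|$.

The direction is $O(\|\xi\|)$. A step of size $\theta\le1$ therefore leads to

$$\xi^+=(1-\theta)\xi+\theta F(\xi)+\theta\,O(\|\xi\|^2).$$

On a small ball, $\|\xi^+\|\le(1-\theta\alpha/4)\|\xi\|$, which proves the remaining claims. □

Finally, we show that the factor $\sigma$ in the iteration bounds is necessary, up to a logarithm. The chain of variables in the proof has, up to signs, the triangular matrix of Murty [11].

**Theorem 3.5.** *There is an absolute constant $\Lambda_0$ with the following property. Let $\sigma\ge4$, $\Lambda=\sigma Kn\ge\Lambda_0$ and $n\ge\log_2(8\Lambda)$. There are a $P_*(\kappa)$ LCP of order $n$ and a starting point in $\mathcal N_\infty^-(1/\sigma)$ from which halving the gap takes $\Omega(\Lambda/\log\Lambda)$ iterations. This holds for all admissible step sizes and all weights $0\le\omega\le\alpha_a^2$.*

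**Proof.** Let $\gamma=1/\sigma$, $V=\sqrt{2Kn}$ and $k=\lceil\frac12\log_2(2\Lambda)\rceil\le n/2$. Take $n-k$ pairs with $s_i=x_i$, and let $y$ be the mean of their $x_i$. Define $k$ chain pairs by

$$z_1=Vy,\qquad x_j-s_j=z_j,\qquad z_{j+1}=x_j+s_j-2^{k-j}\sqrt\gamma\qquad(1\le j\le k).$$

For every direction with $\Delta s=M\Delta x$, telescoping gives

$$4\sum_{j=1}^k\Delta x_j\Delta s_j=(\Delta z_{k+1})^2-(\Delta z_1)^2.\tag{14}$$

Since $V^2\le4K(n-k)$, condition (1) holds with weight $1$ on the chain and weight $K$ elsewhere.

Start with $w_j=\gamma$ on the chain and all other variables equal to $1$. Those other variables remain equal to $y$. Consider any iterate at which the sum $t$ of the previous step sizes is at most $1/8$.

Lemmas 3.1 and 3.4(iii) give $-\frac54w_i\le r_i\le\gamma\mu_g\le w_i$. Hence

$$w_i(\theta)\le w_i\Big(1+\frac{\theta r_i}{2w_i}\Big)^2\le w_i\exp\theta,\qquad\Delta y\ge-\tfrac58y.$$

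So $w_j\le2\gamma$ on the chain and $y\ge1-5t/8\ge0.92$. The gap has not yet been halved. Also $y^2/2\le\mu_g\le y^2$, which gives $\Delta y\le-\frac38y\le-\frac13$. Thus $y\le1$ and $w_k\ge\gamma/4$.

Put $B_j=2^{k-j+1}$. We have $|z_1|\le B_1\sqrt\gamma$ and $x_j+s_j=\sqrt{z_j^2+4w_j}$. The inequality $\sqrt{(B+4/B)^2+8}\le B+8/B$ gives, by induction,

$$|z_j|\le(B_j+4/B_j)\sqrt\gamma.$$

In particular $|z_k|\le4\sqrt\gamma$, so $|z_k|/(x_k+s_k)\le4/\sqrt{17}$.

On the chain, (4) reads $(x_j+s_j)\Delta z_{j+1}=z_j\Delta z_j+2r_j$, and $2|r_j|/(x_j+s_j)\le2\sqrt\gamma$. Therefore

$$|\Delta z_{k+1}|\le\frac4{\sqrt{17}}|\Delta z_1|+2k\sqrt\gamma\le0.98\,|\Delta z_1|.$$

The last step holds for $\Lambda\ge\Lambda_0$, because $|\Delta z_1|\ge V/3=\sqrt{2\Lambda\gamma}/3$.

By (14), a step of size $\theta$ increases $\sum_{j\le k}w_j$ by at most $\theta k\gamma-\theta^2V^2/1000$. This sum starts at $k\gamma$ and stays nonnegative. Let $J$ be the first iteration after which $t>1/8$. Then $t\le9/8$, and so $\sum_{i\le J}\theta_i^2\le1100\,k/\Lambda$. The Cauchy–Schwarz inequality gives $1/64<1100\,Jk/\Lambda$. □

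The default weight of [10] is at most $\alpha_a^2$ by [10, Theorem 3.1], so Theorem 3.5 covers it. The constant in the bound $O((1+\kappa)nL)$ stated there must therefore grow with $\sigma$.

**Corollary 3.3.** *Let $\omega(\alpha)=\alpha^2$. For a suitable $\sigma$ depending on $\kappa$, Algorithm 1 needs $O(K^{5/3}\log(2K)\,nL)$ iterations. For large $\kappa$ and every $\sigma\ge4$, there is a $P_*(\kappa)$ instance, of some order $n$, on which it breaks down or needs $\Omega(K^{4/3}n)$ iterations to halve the gap.*

**Proof.** By (12), $1-H\ge3/(4\rho)$. Some $\sigma=O(\rho\log(2\rho))$ gives $1-c\le3/(8\rho)$, and hence $m\ge3/(8\rho)$. Theorem 3.2 gives the upper bound.

For the lower bound we may assume $\kappa\le\kappa^*(\sigma)$, so that $K^{1/3}=O(\sigma/\log\sigma)$. Apply Theorem 3.5 with $n=\lceil\sigma K\rceil$, for which $\log\Lambda=O(\log\sigma)$. □

## 4. Numerical examples

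The following values are evaluations of the formulas above, not experiments.

**Example 4.1.** Table 1 compares (11) with the range assumed in [10]. The experiments in [10] use $4.5\le\sigma\le8$.

Table 1: Limits on $\kappa$ (rounded)

| $\sigma$ | 4.5 | 5 | 6 | 8 | 20 | 100 |
|---|---|---|---|---|---|---|
| Assumed in [10] | 0.125 | 0.25 | 0.5 | 1 | 4 | 24 |
| Exact, weight $\alpha_a^2$ | 22.2 | 29.1 | 45.7 | 91.6 | 793 | $3.84\cdot10^4$ |
| Exact, weight $\alpha_a^2/2$ | $\infty$ | $\infty$ | $\infty$ | $\infty$ | $\infty$ | $\infty$ |

**Example 4.2.** Taking $\alpha=0.1$ in (13) gives $\sigma\approx5.465$, $a\approx120.3$ and a $P_*(1810)$ matrix. The unique solution is $x=(0,a,a)$. Full corrector steps started sufficiently near $\bar x\approx(1,\,3.166,\,3.166)$ converge instead to $\bar x$, where the gap is $21.05$.

## 5. Concluding remarks

For $\sigma\ge4$, the algorithm with logarithmic updating and weight $\alpha_a^2$ works on the whole class $P_*(\kappa)$ exactly when $\kappa\le\kappa^*(\sigma)$. No choice of $\sigma\ge4$ gives it an $O((1+\kappa)nL)$ bound uniformly in $\kappa$. The weight $\alpha_a^2/2$ with $\sigma=4$ attains that bound without knowledge of $\kappa$.

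Two questions remain open. Our breakdown examples have large dimension, and we have not determined the threshold for fixed $n$. For the weight $\alpha_a^2$, Corollary 3.3 only places the best exponent of $\kappa$ between $4/3$ and $5/3$.
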